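# How phase coexistence ends in random (2+p)-XOR-SAT: the tricritical exponent 7/60

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random (2+p)-XOR-SAT with $p<1$, satisfiable and unsatisfiable instances coexist below the threshold. We ask what fraction of the instances is still satisfiable on the line of continuous transitions. For $N$ variables we prove that it is $N^{-1/12+o(1)}$ at each fixed $p<1/4$, as in 2-XOR-SAT, but $N^{-7/60+o(1)}$ at the tricritical point $p=1/4$. The extra factor is a persistence probability: hyper-loops are avoided as long as the integral of a random walk stays negative. We also find the crossover between the two exponents, and the exponent $1/6-1/(8K-4)$ at the multicritical point of mixtures with any fixed maximal clause length $K$.

## I. Introduction

XOR-SAT asks whether a system of linear equations modulo 2 has a solution. If the right-hand sides are independent fair bits, a solution exists with probability $2^{-N_{hl}}$. Here $N_{hl}$, the number of independent *hyper-loops*, is the number of equations minus their rank. For random systems with a fixed number $k\ge3$ of variables per equation, the threshold and its finite-size scaling are known [2,3]. For mixtures of lengths, the rank formula of [4] gives $N_{hl}$ up to $o(N)$.

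Leone, Ricci-Tersenghi and Zecchina [1] studied the mixture of $(1-p)\gamma N$ equations in two variables and $p\gamma N$ equations in three. They found a continuous transition at $x=2\gamma(1-p)=1$ for $p\le1/4$, and a discontinuous one for $p>1/4$. Below the threshold they found a mixed phase, in which the fraction $P_{SAT}$ of satisfiable instances tends to $e^{x/4+x^2/8}(1-x)^{1/4}$. This expression counts only the ordinary loops of two-variable equations, since other hyper-loops are too rare to matter there.

The expression vanishes on the whole continuous line, and we ask how fast $P_{SAT}$ decays with $N$ on that line. For $p=0$ the answer is $N^{-1/12}$, by work of Daudé and Ravelomanana [5] and of Pittel and Yeum [6]. Their proofs rest on the exact enumeration of connected graphs, and we know of no corresponding result for $p>0$. We prove that the exponent $1/12$ persists for every fixed $p<1/4$ and changes to $7/60$ at the end point.

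The mechanism is as follows. Solve the system by substitution, introducing a new unknown whenever the process stalls. This produces the breadth-first walk $X_t$ of Goldschmidt [8], who built on [7,9] and found its time scale $N^{4/5}$ at the tricritical point. The equations left over are counted by the area under the reflected walk, as for graphs [9]. Our main step is to show that the unknowns available to absorb them are effectively counted by the area between the running minimum and zero. The difference of the two areas is the integral of the walk. Satisfiability therefore requires this integral to stay negative, up to small errors, from time $N^{2/3}$ to time $N^{4/5}$. This costs $(N^{2/15})^{-1/4}=N^{-1/30}$, and $1/12+1/30=7/60$.

Substitution with symbolic unknowns is known in coding theory as inactivation decoding [12]. Our count of the available unknowns borrows two further ideas: probing a linear system by pinning random variables [4], and interpolation [13].

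## II. Model definition and outline of the results

Fix $K\ge3$. For each $2\le k\le K$, choose independently and uniformly a family of $c_kN/(k(k-1))+O(1)$ distinct $k$-subsets of the $N$ variables, called *$k$-links*. Each link requires the sum of its variables modulo 2 to equal an independent fair bit. Thus $P_{SAT}=\mathbb E\,2^{-N_{hl}}$. The densities may depend on $N$, and we assume

$$1\ge c_2\ge c_3\ge\dots\ge c_K\ge0,\qquad c_2\ge1-N^{-1/3}.\tag{1}$$

The polynomial $\mu(s)=1-(1-s)\sum_kc_ks^{k-2}$ then has nonnegative coefficients with sum 1. On $[0,1]$ it satisfies

$$s^{K-1}\le\mu(s)\le N^{-1/3}+s,\qquad \mu(s/2)\ge2^{-K}\mu(s).$$

Write $\mu_t=\mu(t/N)$ and define $t_*$ by $t_*\mu_{t_*}^2=1$. Then $N^{2/3}/4\le t_*\le N^{1-1/(2K-1)}$.

**Theorem 1.** *For fixed $K$, uniformly under (1),*

$$P_{SAT}=N^{-1/12+o(1)}\,\big(t_*/N^{2/3}\big)^{-1/4}.$$

The $2+p$ model has $c_2=2\gamma(1-p)$ and $c_3=6\gamma p$. Three cases are of particular interest.

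*The critical line.* Let $\gamma=1/(2(1-p))$ and $0\le p\le1/4$. Then $\mu(s)=[(1-4p)s+3ps^2]/(1-p)$, so

$$P_{SAT}=N^{-1/12+o(1)}\max\{1-4p,\,N^{-1/5}\}^{1/6}.$$

At $p=1/4$, $\gamma=2/3$, this is $N^{-7/60+o(1)}$.

*Approach from the mixed phase.* Let $p=1/4$ and $\gamma=\frac23(1-h)$ with $0\le h\le N^{-1/3}$. Then

$$P_{SAT}=N^{1/12+o(1)}\max\{h,\,N^{-2/5}\}^{1/2}.$$

*Multicritical points.* Let $c_2=\dots=c_K=1$, a truncation of Luby's ideal soliton distribution [11]. Then $\mu(s)=s^{K-1}$, and the decay exponent is $1/6-1/(8K-4)$. Its first values are $7/60$, $11/84$ and $5/36$.

Besides standard martingale inequalities and Donsker's theorem, we use four published results. Here $B$ is standard Brownian motion.

* **(F1)** [6, Theorem 1.1] For fixed $\lambda$, the cycle rank $Z$ of $G(N,(1+\lambda N^{-1/3})/N)$ satisfies $\mathbb E\,2^{-Z}\sim c(\lambda)N^{-1/12}$, with $c(\lambda)>0$.
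* **(F2)** [10] For $x>0$ and $T\ge x^{2/3}$, $\ \mathbb P\big(\int_0^tB\le x\text{ for all }t\le T\big)\asymp x^{1/6}T^{-1/4}$.
* **(F3)** [14] A unit Poisson process $\Pi$ can be coupled with $B$ so that $\sup_{s\le2N}|\Pi(s)-s-B_s|\le C\log N$, except with probability $N^{-10}$.
* **(F4)** [15] Bounded decreasing functions of independent variables are nonnegatively correlated.

Constants $c,C$ may depend on $K$ and change from line to line. An event is *negligible* if its probability is $O(N^{-10})$.

**A Poisson version.** Give each $k$-subset an independent Poisson number of links, with mean $\lambda_k=\tilde c_k(k-2)!\,N^{1-k}$, where $\tilde c_k\ge0$ and $|\tilde c_k-c_k|\le N^{-1/2}\log N$. Outside a negligible event, the original system can be placed between the supports of the two extreme Poisson systems. The number of repeated links has bounded exponential moments of every fixed order. For any $\epsilon>0$ it is therefore at most $\epsilon\log N$ outside a negligible event. Adding a link increases $N_{hl}$ by 0 or 1, so it suffices to prove Theorem 1 for the Poisson systems. We use them from now on.

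Write $N_{hl}=N_l+N'$, where $N_l$ is the cycle rank of the multigraph of 2-links. Then $N'$ is the number of longer links minus their rank modulo the 2-links. Both $N_l$ and $N'$ are increasing functions of the system. Moreover, $N'$ depends on the 2-links only through their connected components.

## III. Exploration of the hyper-graph

Variables, also called vertices, receive labels $1,2,\dots$ in order of discovery. Step $t$ proceeds as follows.

1. If no vertex has label $t$ yet, give this label to an undiscovered vertex and call it a *root*.
2. Reveal all links $\{t,w\}\cup S$ with $S\subset\{1,\dots,t-1\}$ and $w\notin\{1,\dots,t\}$. Call $t$ the *tail*, $w$ the *head* and $S$ the *side set* of such a link.
3. The undiscovered heads become the *children* of $t$ and receive the next labels. For each child, choose one of these links to it uniformly as its *tree link*. All other revealed links are *surplus links*.

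Every link is revealed exactly once, and the parent–child relation defines a forest in breadth-first order.

Let $\xi_t$ be the number of children of $t$, and $R_t$ the number of roots up to $t$. After step $t$, the discovered vertices with labels above $t$ form the *queue*, of size $Q_t$. Put $Q_t^-=(Q_{t-1}-1)^+$, so that $Q_t=Q_t^-+\xi_t$. The walk $X_t=\sum_{s\le t}(\xi_s-1)$ satisfies

$$X_t=Q_t-R_t,\qquad R_t=1-\min_{0\le s<t}X_s.\tag{2}$$

At step $t$ each possible head receives an independent Poisson number of links, with mean $b_t=\sum_k\lambda_k\binom{t-1}{k-2}\le C/N$. Given the past, $\xi_t$ is therefore binomial. With $\zeta=N^{-1/2}\log^2N$, its conditional mean $\bar\xi_t$ satisfies

$$|(N-t)b_t-1+\mu_t|\le\zeta/2,\qquad 1-\mu_t-\zeta-CQ_t^-/N\le\bar\xi_t\le1-\mu_t+\zeta.\tag{3}$$

Let $Y_t+t$ be the number of links revealed in the first $t$ steps. The increments of $Y$ are independent, with law $\mathrm{Poisson}((N-t)b_t)-1$. The difference $Y_t-X_t$ counts the surplus links revealed so far.

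Given the whole forest, the remaining randomness has a product form.

* The numbers of surplus links with tail $t$ and head $q\in(t,t+Q_t]$ are independent. They are $\mathrm{Poisson}(b_t)$ for $q\le t+Q_t^-$, and are stochastically dominated by this law otherwise.
* The side sets are independent. A link with tail $t$ has side set $S$ with probability $\lambda_{|S|+2}/b_t$. In particular, $j$ given vertices all belong to $S$ with probability at most $(C/N)^j$.

**Substitution.** Assign a separate basis vector $x_r$ over $\mathbb F_2$ to each root $r$. For a set of vertices $S$ write $x_S=\sum_{u\in S}x_u$. If $q$ is a child of $t$ whose tree link has side set $S$, put $x_q=x_t+x_S$. The tree links are linearly independent, and $x_v$ is the image of variable $v$ in the quotient by their span. Hence $N_{hl}$ is the dimension of the space of linear relations among the vectors $x_e$ of the surplus links.

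**Scales.** To an integer $\tau\in[N^{2/3},N]$ we associate

$$m=\tau/N,\qquad L=\tau^{3/2}/N,\qquad \kappa=L^{-a},\qquad \bar Q=L^{a/8}\sqrt\tau,$$

where $\eta=1/100$ and $a=\eta/(10K)$. Note that $m\sqrt\tau=L$, and that $\zeta\le C_\epsilon\, mL^{\epsilon-1}$ for every $\epsilon>0$. For a link with tail $t\le\tau$ and a vertex $u<t$,

$$Nb_t=1+O(m),\qquad \mathbb P(u\in S),\ \mathbb P(S=\{u\})=\frac{c_3+O(m)}N.\tag{4}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_AL^{-A}$ for every $A$, uniformly in $N$ and $\tau$. In proving such statements we may assume that $L$ is large.

Call $\tau$ *flat* if $\mu_\tau\le mL^{-\eta}$. Every scale $\tau\le t_*$ is flat, since then $\mu_\tau\le\tau^{-1/2}=m/L$. From $\mu_\tau\ge m^{K-1}$ and $\mu_\tau\ge(1-c_3)m$ we get, at a flat scale,

$$m\le\kappa^{10},\qquad 1-c_3\le\kappa^{10},\qquad\mu_\tau\le\kappa^{10}m.\tag{5}$$

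**Lemma 2.** *We have $\mathbb ER_\tau\le Cm\tau$. W.o.p. $\max_{t\le\tau}Q_t\le\bar Q$, and also $R_\tau\le\bar Q$ if $\tau\le t_*$. At a flat scale, w.o.p. the number of surplus links with head at most $\tau$ is*

$$\frac1N\sum_{t<\tau}Q_t+O(L^{1-a}),\tag{6}$$

*and the same holds with "tail" in place of "head".*

*Proof.* Up to time $\tau$, the martingale $\sum(\xi_t-\bar\xi_t)$ exceeds $x\sqrt\tau$ in absolute value with probability at most $Ce^{-x}$. The drift of $X$ is at most $\zeta$, so (2) gives $\max Q_t\le CL^{a/16}\sqrt\tau$ w.o.p., and $\mathbb E\max Q_t\le Cm\tau$. The lower bound in (3) then gives both statements about $R_\tau$.

Given the forest, either surplus count lies stochastically between Poisson variables with means $\sum_{t\le\tau-\bar Q}b_tQ_t^-$ and $\sum_{t\le\tau}b_tQ_t$. By (4), these means differ from $N^{-1}\sum_{t<\tau}Q_t\le L^{1+a/8}$ by $O(mL^{1+a/8}+1)$. The fluctuations are w.o.p. at most $L^{2/3}$. ∎

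## IV. The effective number of unknowns

The vectors $x_1,\dots,x_\tau$ span a space of dimension $R_\tau$. Nearly all of them, however, lie in a much smaller subspace. We show that its dimension is essentially

$$J_\tau=\frac1N\sum_{t<\tau}R_t=\sum_{\text{roots }r\le\tau}\frac{\tau-r}N .$$

For a subspace $W$, let $\mathrm{out}(W)=\#\{u\le\tau:x_u\notin W\}$.

**Proposition 3.**

*(a) If $\tau\le t_*$, then w.o.p. some subspace $W$ satisfies $\dim W\le J_\tau+L^{1-a/2}$ and $\mathrm{out}(W)\le\tau L^{-1/2}$.*

*(b) Let $\tau$ be flat and $\tau'=\lfloor(1-\kappa)\tau\rfloor$. Then w.o.p. every subspace $W$ with*

$$\dim W\le\min\{J_{\tau'},L^{1+a/4}\}-L^{1-a/2}$$

*satisfies $\mathrm{out}(W)\ge\tau L^{-\eta}$.*

We prove both parts by following the rank of a random sample of vertices. The sampling rates are tuned so that this rank changes appreciably only at roots.

### A. One step of the interpolation

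Let $f(\mathcal A)=\min\{\dim\operatorname{span}\mathcal A,D\}$, where $D$ is a positive integer or $\infty$. This function is increasing and submodular. We will choose deterministic nonincreasing sequences $y_t\le3m$ and $\rho_t\le Cm^2$, with $\Delta_t=\rho_{t-1}-\rho_t\le2y_t/N$.

The *sample at time $t$* contains each $x_u$ with $u\le t$ a $\mathrm{Poisson}(\rho_t)$ number of times. It contains the vector of a queue vertex with probability $y_s$, where $s$ is the step at which that vertex was discovered. All these choices are independent. Brackets $\langle\cdot\rangle$ denote averages over the sample, and $\Psi_t$ is the average of $f$ at time $t$.

If $t$ is a root, we first insert it into the queue with weight $y_t$. Its vector is new, so this raises $\Psi$ by an amount $G_t$ with

$$y_t(1-\Psi_{t-1}/D)\le G_t\le y_t.\tag{7}$$

Put $G_t=0$ for other $t$, and let $Z_t=\Psi_t-\Psi_{t-1}-G_t$.

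Fix $t$ and drop it from $y,\rho,\Delta,\bar\xi$. Let $\hat y\ge y$ be the weight of $t$ in the queue. Let $\mathcal A$ be the part of the time-$t$ sample that comes from neither $t$ nor its children. Define

$$\alpha=f(\mathcal A\cup\{x_t\})-f(\mathcal A),\qquad U=\{u<t:f(\mathcal A\cup\{x_u\})>f(\mathcal A)\},\qquad\omega=|U|/N .$$

Before the step, the sample consists of $\mathcal A$, of $x_t$ with probability $\hat y$, and of each $x_u$, $u<t$, at the extra rate $\Delta$. Its mean gain over $f(\mathcal A)$ lies between $y\alpha+(1-Cm)N\Delta\omega$ and $\hat y\alpha+N\Delta\omega$.

After the step, the sample consists of $\mathcal A$, of $x_t$ at rate $\rho$, and of each child's vector $x_t+x_S$ with probability $y$. The gain is zero unless $x_t$ or a child is sampled. It is at most $\alpha$ plus the number of sampled children whose side set meets $U$. It is at least 1 in each of two cases:

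* $\alpha=0$, and a sampled child has $S=\{u\}\subset U$;
* $\alpha=1$, and either $x_t$ or a child with $S\cap U=\emptyset$ is sampled.

Let $d$ be the mean difference of the two gains, given the past and $\mathcal A$. Then $\mathbb E[Z_t\mid\text{past}]=\langle d\rangle$. By (3) and (4),

$$d\le\alpha\big[1-e^{-\rho-(1+\zeta)y}-y\big]+\omega\big[(1+Cm)y-(1-Cm)N\Delta\big],\tag{8}$$

$$d\ge\begin{cases}\omega\,[(c_3-Cm)\bar\xi y-N\Delta]&\text{if }\alpha=0,\\ 1-e^{-\rho-\bar\xi y(1-C\omega)}-\hat y-N\Delta\omega&\text{if }\alpha=1.\end{cases}\tag{9}$$

The fluctuations are controlled by the same quantities. Indeed, $Z_t$ is a predictable term plus the contribution $\Gamma$ of the children. Submodularity gives $0\le\Gamma\le y\sum_{j\le\xi_t}w_j$, where $w_j=\langle\alpha+\mathbf 1\{S_j\cap U\ne\emptyset\}\rangle$. The $w_j$ are at most 2, are independent of $\xi_t$, and have mean at most $C\langle\alpha+\omega\rangle$. Hence $\mathbb E[\Gamma^2e^\Gamma\mid\text{past}]\le Cy^2\langle\alpha+\omega\rangle$, and for $|\theta|\le1$,

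$$\log\mathbb E[e^{\theta Z_t}\mid\text{past}]\le\theta\langle d\rangle+C\theta^2y^2\langle\alpha+\omega\rangle.\tag{10}$$

### B. Proof of part (a)

Take $D=\infty$ and

$$z_t=mL^{-1/8}+\frac{\tau-t}N,\qquad y_t=(1+\kappa)^2z_t,\qquad\rho_t=\tfrac12(1+\kappa)^3z_t^2 .$$

Then $\rho=y^2/(2+2\kappa)$ and $N\Delta\ge(1+\kappa)y$. Both $m$ and $\zeta/y$ are $o(\kappa)$, so (8) gives $d\le-\frac\kappa4y^2(\alpha+\omega)$. By (10) with $\theta=c\kappa$, w.o.p. $\sum_{t\le\tau}Z_t\le L^{1/2}$. Lemma 2 gives $J_\tau\le mR_\tau\le L^{1+a/8}$, and so (7) yields

$$\Psi_\tau\le(1+\kappa)^2(J_\tau+mL^{-1/8}R_\tau)+L^{1/2}\le J_\tau+CL^{1-7a/8}.$$

Let $W$ be the span of the sampled vectors $x_u$ with $u\le\tau$. For a Poisson sample, $\rho_\tau\langle\mathrm{out}(W)\rangle$ is the mean number of sample points outside the span of the other points. This is at most $\langle\dim W\rangle\le\Psi_\tau$. Some realization therefore satisfies

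$$\dim W+\kappa\rho_\tau\,\mathrm{out}(W)\le(1+\kappa)\Psi_\tau .$$

Since $\rho_\tau\tau\ge L^{7/4}/2$, this $W$ has both required properties. ∎

### C. Proof of part (b)

Take $D=\lceil L\kappa^{-2}\rceil$ and $\rho_\tau=D/(\kappa^4\tau)$. Going backwards in time, define

$$y_t=\min\Big\{(1-\kappa)\sqrt{2\rho_t},\ \frac{\rho_t}{\kappa^2m}\Big\},\qquad\rho_{t-1}=\rho_t+(1-\kappa)\frac{y_t}N .$$

At each backward step $\sqrt{2\rho}$ grows by at most $1/N$. Thus $m^2/L\le\rho\le2m^2$ and $y\le2m$. While the second term is the minimum, $\rho$ is multiplied by $1+(1-\kappa)/(\kappa^2\tau)$ at each step. This lasts for at most $C\kappa^2\tau\log L<\kappa\tau$ steps. Afterwards $\sqrt{2\rho}$ grows by at least $(1-3\kappa)/N$ per step. Hence

$$y_t\ge(1-4\kappa)(\tau'-t)/N.\tag{11}$$

Stop the process if the queue exceeds $\bar Q$, which w.o.p. does not happen. Until then $\bar\xi=1+O(\kappa^{10}m)$, and a vertex waits in the queue for at most $\bar Q$ steps. Since $y_{t-1}/y_t\le1+1/(\kappa^2\tau)$, we get $\hat y\le(1+\kappa^4m)y$.

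If $\alpha=0$, then (5) and (9) give $d\ge\kappa y\omega/2$. If $\alpha=1$ and $\omega\le4\kappa^4m$, then (9) and $my\le\rho/\kappa^2$ give

$$d\ge\rho-y^2/2-C\kappa^4my-Cm\rho\ge\kappa\rho\ge\kappa y^2/2 .$$

In the remaining case, $f(\mathcal A)<D$ and $|U|>4D/\rho_\tau$. Build the Poisson part of $\mathcal A$ by increasing its rate from 0 to $\rho\ge\rho_\tau$. As long as more than $4D/\rho_\tau$ of the vectors lie outside the span, its dimension grows at rate at least $4D/\rho_\tau$. This case therefore has sample probability at most $\mathbb P(\mathrm{Poisson}(4D)<D)\le e^{-D}$. In this case (9) still gives $d\ge-Cm^2$. Altogether,

$$\langle d\rangle\ge\tfrac\kappa4y^2\langle\alpha+\omega\rangle-Cm^2e^{-D},$$

and the last term sums over $t\le\tau$ to $CL^2e^{-D}\le1$.

Apply (10) with $\theta=-c\kappa$, once from time 0 and once from the first time at which $\Psi\ge\kappa D$. W.o.p. both resulting sums of the $Z_t$, up to time $\tau$, are at least $-L^{1/2}$. With (7) and (11), this gives

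$$\Psi_\tau\ge\min\{(1-5\kappa)J_{\tau'},\kappa D\}-L^{1/2}\ge\min\{J_{\tau'},L^{1+a/4}\}-6L^{1-3a/4}.$$

On the other hand, every subspace $W$ satisfies

$$\Psi_\tau\le\dim W+\rho_\tau\,\mathrm{out}(W)+2y_\tau\bar Q,$$

where $2y_\tau\bar Q\le4\kappa^{-8}L^{a/8}\le L^{1/2}$. For $W$ as in the statement, it follows that $\rho_\tau\,\mathrm{out}(W)\ge L^{1-a/2}/2$. Thus $\mathrm{out}(W)\ge\kappa^7\tau\ge\tau L^{-\eta}$. ∎

## V. Upper bound on the SAT probability

Fix a small $\epsilon>0$.

**Lemma 4.** *For large $N$, $\ \mathbb P(N_{hl}\le N^\epsilon)\le N^{\epsilon}(t_*/N^{2/3})^{-1/4}$.*

*Proof.* Let $t_-=N^{2/3+\epsilon}$ and $t_+=t_*N^{-\epsilon}$. The claim is trivial unless $t_+\ge2t_-$. For $\tau\in[t_-,t_+]$ we have $L\ge N^{3\epsilon/2}$. The w.o.p. statements below therefore hold at all these scales at once, outside a negligible event.

Condition on the forest and the tree links, and take $W$ from Proposition 3(a). Consider the surplus links with head at most $\tau$. The number of them having a vertex $u$ with $x_u\notin W$ is dominated by a Poisson variable of mean $C\,\mathrm{out}(W)\bar Q/N\le CL^{1/2+a/8}$. The vectors of all the others lie in $W$. By (6) and (2), w.o.p.

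$$N_{hl}\ge\frac1N\sum_{t<\tau}Q_t-J_\tau-2L^{1-a/2}=\frac1N\sum_{t<\tau}X_t-2L^{1-a/2}.\tag{12}$$

We now replace $X$ by a Brownian motion. For $t\le\tau$, (5) and (6) give $0\le Y_t-X_t\le2L^{1+a/8}\le\kappa\sqrt\tau$. Also $Y_t=\Pi(\Lambda_t)-t$, where $\Lambda_t=\sum_{s\le t}(N-s)b_s$ and

$$|\Lambda_t-t|\le\tau(t_*^{-1/2}+\zeta)\le2N^{-\epsilon/2}\sqrt\tau .$$

By (F3) and the Brownian modulus of continuity, $\max_{t\le\tau}|X_t-B_t|/\sqrt\tau$ is bounded by a negative power of $N$. Hence there is $\delta>0$ such that, outside a negligible event, $N_{hl}\le N^\epsilon$ implies

$$\int_0^tB\le N^{-\delta}t^{3/2}\qquad\text{for all }t\in[t_-,t_+].$$

Rescale this interval to $[1,T]$, where $T=t_+/t_-$. Subtracting $2N^{-\delta}\min\{t,\sqrt t\}$ from $B$ makes its integral nonpositive on $[1,T]$. This shift has Cameron–Martin energy $O(N^{-2\delta}\log N)$, so its likelihood ratio lies in $[1/2,2]$ outside a negligible event. On $[0,1]$ the integral is at most $\log N$, again outside a negligible event. By (F2), the probability in question is at most $C(\log N)^{1/6}T^{-1/4}+O(N^{-10})$. ∎

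The ordinary loops cost a further factor, even when the components of the 2-link graph are given. To see this, explore the 2-links alone. This is the case $c_3=\dots=c_K=0$ of Section III, with $t/N\le\mu_t\le t/N+N^{-1/3}$.

**Lemma 5.** *Outside a negligible event, this exploration satisfies*

$$\frac1N\sum_tQ_t^-\ge(1/6-2\epsilon)\log N,\qquad N_l\le\log^4N .$$

*Proof.* For $t\ge N^{2/3}$ and $s<t$, the variable $Y_t-Y_s+t-s$ is Poisson with mean at most $(t-s)(1-t/3N)$. Chernoff's bound with parameter $t/3N$, together with the martingale bound for $t\le N^{2/3}$, gives

$$Q_t\le2\min\{N^{1/3},N/t\}\log^2N\qquad\text{for all }t,$$

outside a negligible event. Thus $N^{-1}\sum Q_t\le C\log^3N$. Since $N_l$ is the number of surplus links, its bound follows.

For the first claim we use the identity

$$Q_t(Q_t-1)-Q_{t-1}(Q_{t-1}-1)=\xi_t(\xi_t-1)-2Q_t^-(1-\xi_t).$$

Sum it over $(\tau,(1+\epsilon)\tau]$, where $N^{2/3+\epsilon}\le\tau\le N^{1-\epsilon}$. Here $Q_t\le N^{-\epsilon}\sqrt\tau$, so the left side is $o(\tau)$. So are the martingale parts of the right side, by Azuma's inequality after truncating $\xi_t$ at $\log N$. The conditional mean of $\xi_t(\xi_t-1)$ is $1-o(1)$, and $1-\bar\xi_t\le(1+2\epsilon)\tau/N$. The interval therefore contributes at least $\epsilon(1-3\epsilon)/2$ to $N^{-1}\sum Q_t^-$. There are at least $(1/3-2\epsilon)\epsilon^{-1}\log N-1$ disjoint intervals of this form. ∎

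Condition on the forest of this exploration and on all the longer links. This determines $N'$. Outside a negligible event, the conditional mean of $2^{-N_l}$ is at most $\exp(-\frac12\lambda_2\sum Q_t^-)\le N^{-1/12+2\epsilon}$. Hence, by Lemmas 4 and 5,

$$P_{SAT}\le N^{-1/12+2\epsilon}\,\mathbb P(N'\le\log^2N)+O(N^{-10})\le2N^{-1/12+3\epsilon}(t_*/N^{2/3})^{-1/4}.$$

This proves the upper bound in Theorem 1.

## VI. Lower bound on the SAT probability

We return to the exploration of the full system. Let $t_0=\lceil T_0N^{2/3}\rceil$, where $T_0$ is a large constant. Divide the labels above $4t_0$ into *blocks* $(\tau,2\tau]$, with $\tau=2^jt_0$ and $j\ge2$, cutting off all labels and steps at $N$. The values of $L$ grow geometrically and exceed $T_0^{3/2}$. Failure probabilities of order $L^{-c}$ per block thus have an arbitrarily small sum when $T_0$ is large.

### A. Regular forests

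For each block put $g=\lceil L^{2\eta}/m\rceil$. Its *grid points* are the multiples of $\lceil\kappa\tau\rceil$ in $[\tau/2,3\tau]$. The block is *flat* if $3\tau\le N$ and every scale in $[\tau/2,3\tau]$ is flat. Otherwise $\mu_{\tau/2}\ge cmL^{-\eta}$.

The forest is *regular* at a block if the following conditions hold.

* **(R1)** $Q_t\le\bar Q$ for $t\le3\tau$.
* **(R2)** Counting only labels up to $3\tau$, no vertex has more than $gL^\eta$ descendants in any one of the next $4g$ generations.
* **(R3)** If the block is flat, then given the forest, (6) and the conclusion of Proposition 3(b) hold at all grid points with probability at least $1-1/L$. If it is not flat, at most $\tau L^{-2}$ vertices of $(3\tau/4,2\tau]$ have depth $g$ or more.

**Lemma 6.** *Regularity at a block depends only on the first $3\tau$ steps, and holds w.o.p.*

*Proof.* The first assertion follows from the product form of Section III. Condition (R1) and the flat case of (R3) follow from the proof of Lemma 2, Proposition 3 and Markov's inequality.

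Under (R1), the labels of a parent and child differ by at most $\bar Q$. The $g$-th ancestor of a vertex in $(3\tau/4,2\tau]$ therefore has label above $\tau/2$. In a non-flat block, the mean number of such vertices is at most $2\tau(1-\mu_{\tau/2}+\zeta)^g\le2\tau e^{-cL^\eta}$. This gives (R3).

For (R2), the descendants of a vertex are dominated by a Galton–Watson process $(V_j)$ with $\mathrm{Poisson}(1+\zeta)$ offspring. The numbers $u_j=\mathbb Ee^{cV_j/g}-1$ satisfy $u_{j+1}=e^{(1+\zeta)u_j}-1$. Since $g\zeta\le1$, we have $u_{5g}\le1/g$ if $c$ is small. Call a vertex *heavy* if one of its next $5g$ generations exceeds $gL^\eta$. By Doob's inequality, this has probability at most $(C/g)e^{-cL^\eta}$.

If (R2) fails, the first $3\tau$ vertices include a heavy root or at least $g$ heavy vertices. This has probability at most

$$(\mathbb ER_{3\tau}+3\tau/g)(C/g)e^{-cL^\eta}\le CL^2e^{-cL^\eta}.\qquad∎$$

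### B. Persistence

**Lemma 7.** *For each $\epsilon>0$ there is $\delta>0$ with the following property. For all sufficiently large $T_0$, and then large $N$, with probability at least $N^{-\epsilon}(t_*/N^{2/3})^{-1/4}$ the forest is regular at every block and*

$$\sum_{s<t}X_s\le-\delta t^{3/2}\qquad\text{for all }t_0\le t\le N.\tag{13}$$

*Proof.* Let $H$ be a large integer, let $t_i=H^it_0$, and let $n\ge0$ be minimal with $t_n\ge t_*$. Consider the following independent events.

* $E_0$: $Y_{t_0}\le-t_0^{1/2}$ and $\sum_{s<t_0}Y_s\le-t_0^{3/2}$.
* $E_i$, for $1\le i\le n$: $Y_{t_i}-Y_{t_{i-1}}\le-t_i^{1/2}$, and the sum $\sum_{t_{i-1}\le s<t}(Y_s-Y_{t_{i-1}})$ is at most $\frac12t_{i-1}^{3/2}$ for all $t\le t_i$ and at most $-t_i^{3/2}$ for $t=t_i$.
* $E_{n+1}$: $Y_t-Y_{t_n}\le\frac12\sqrt{t_n}-(t-t_n)/(4\sqrt{t_n})$ for all $t\ge t_n$.

The increments of $X$ are at most those of $Y$. On the intersection $E$ of these events, induction gives $X_{t_i}\le-t_i^{1/2}$ and $\sum_{s<t_i}X_s\le-t_i^{3/2}$. Also $X_t\le-\sqrt t/2$ for $t\ge t_n$. Hence $E$ implies (13) with $\delta=H^{-3/2}/2$.

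The increments of $Y$ are dominated by $\mathrm{Poisson}(1+\zeta)-1$, and $\zeta\sqrt{t_n}\to0$. By (F4), Donsker's theorem and (F2), we have $\mathbb P(E_0)\ge c$ and $\mathbb P(E_i)\ge cH^{-1/4}$ for large $N$, with $c$ independent of $H$ and $T_0$. After time $t_n$ the drift of $Y$ is at most $-\frac34t_n^{-1/2}$. The exponential supermartingale with parameter $\frac12t_n^{-1/2}$ gives $\mathbb P(E_{n+1})\ge1-e^{-1/4}$. For large $H$ we obtain

$$\mathbb P(E)\ge c^2(cH^{-1/4})^n\ge2N^{-\epsilon}(t_*/N^{2/3})^{-1/4}.$$

Irregularity at a block is independent of the events $E_i$ that begin after time $3\tau$. The other $E_i$ have joint probability at least $1/(C_HL)$. Conditioning on $E$ therefore multiplies the probability of irregularity by at most $C_HL$. By Lemma 6, these conditional probabilities sum to less than $1/2$ for large $T_0$. ∎

### C. Absence of further hyper-loops

**Lemma 8.** *Fix $\delta>0$ and let $T_0$ be sufficiently large. Given a forest that is regular at every block and satisfies (13), we have $N'\le C(T_0)$ with probability at least $1/2$.*

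*Proof.* **Step 1: reduction to linear independence.** Each surplus link closes a *cycle* with the tree path between its tail and head. Summing around this cycle gives

$$x_e=\sum_{f\text{ on the cycle of }e}x_{S_f},\tag{14}$$

where $S_f$ is the side set of the link $f$.

Call a surplus link *early* if its head is at most $4t_0$. Otherwise its head lies in a block. We then call it *short* if its cycle has at most $3g$ links, and *long* if not.

The tail and head of a link lie in equal or consecutive generations. By (R2), a given head admits at most $2gL^\eta$ tails that make the link short. A block thus has on average at most $CL^{3\eta}$ short links. It has at most $L^{4\eta}$ of them, except with probability $CL^{-\eta}$. Fix the tails and heads of the short links, subject to this bound in every block, and let $\mathcal C$ be the set of links on their cycles.

A *pin* is a pair $(f,u)$ with $f\in\mathcal C$ and $u\in S_f$. Its only vertex is $u$, its vector is $x_u$, and it is *early* if $u\le4t_0$. The short links of one block put on average at most $CL^{6\eta}/\tau$ pins on any given vertex. This bound decreases geometrically along the blocks. It therefore also bounds the mean total number of pins on a vertex of $(\tau/2,2\tau]$. The mean numbers of early pins and early links are bounded in terms of $T_0$.

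Call the long links and the non-early pins *tests*. We claim that if the vectors of the tests are linearly independent, then

$$N'\le\#\{\text{early links}\}+\#\{\text{early pins}\}.\tag{15}$$

Indeed, let $h$ be a set of surplus links with $\sum_{e\in h}x_e=0$. Let $\mathcal C(h)$ be the sum modulo 2 of the cycles of its short links. Require that $h$ contain no early link, and that no link of $\mathcal C(h)$ carry an early pin. The number of these linear conditions is at most the right side of (15). Under them, (14) and independence show that $h$ contains no long link and that all side sets in $\mathcal C(h)$ are empty. Thus $h\mapsto\mathcal C(h)$ is an injection into the cycle space of the 2-links, which proves (15).

Say that a test *precedes* a different test $e$ if its largest vertex is at most that of $e$. We show that, with probability at least $3/4$, no test lies in the span of those preceding it. Markov's inequality for the right side of (15) then finishes the proof.

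**Step 2: every test has a private end.** Fix a block, and consider a test $e$ with largest vertex $q\in(\tau,2\tau]$. Its *ends* are its tail and head if it is a link, and its vertex if it is a pin.

For an end $v$, let $v^*$ be its $g$-th ancestor, or its root if $v$ has depth less than $g$. Let $P(v)$ be the tree path from $v^*$ to $v$. Let $F(v)$ consist of $v^*$ and its descendants with label at most $q$. The interval $I=[v^*,q]$ lies in one tree and meets at most $g+2$ generations. The two ends of a long link have depth greater than $g$, and their sets $F$ are disjoint.

A *jump* from a vertex $z$ goes to a side vertex of a tree link on the path from $z$ to its root. Thus $x_z$ is the vector of its root plus the sum of the vectors reached by one jump. The end $v$ is *private* if the following hold.

* **(P1)** No link of $P(v)$ belongs to $\mathcal C$.
* **(P2)** The set $F(v)$ contains no vertex of a preceding test, and no vertex of $e$ other than $v$.
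* **(P3)** No nonempty sequence of jumps from a vertex of $e$, or of a preceding test, ends in $F(v)$.

Among the tests with largest vertex at most $2\tau$, the mean number containing a given vertex of $(\tau/2,2\tau]$ is at most $\pi=CL^{1+\eta}/\tau$. By regularity, $|F|\le Cg^2L^\eta$ and $|I|\le Cg\bar Q$. Up to constant factors, therefore,

$$\pi|F|\le L^{6\eta-1},\qquad\pi|I|\le L^{4\eta},\qquad g|I|/N\le L^{5\eta-1},\qquad g|F|/N\le L^{7\eta-2}.$$

We count failures by first moments. Each specified long link and each specified incidence $u\in S_f$ costs a factor $C/N$. The incidences in each pattern below are distinct, because jumps decrease labels and the link carrying a pin has its tail after the pinned vertex.

*Failure of (P1).* Only short cycles from this block and the two adjacent ones can meet $P(v)$. If one does, $v$ lies within $4g$ generations below the top of that cycle. There are at most $CL^{4\eta}g^2L^\eta$ such vertices, and on average $O(L^{10\eta-1})$ tests end at them.

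*Failure of (P3).* The jumps must stay in $I$, and each has at most $g+2$ links to choose from. From a given vertex, the mean number of sequences ending in $F(v)$ is at most

$$\sum_{j\ge1}(Cg|I|/N)^{j-1}\,Cg|F|/N=O(L^{7\eta-2}).$$

Multiplying by $\tau\pi$ for the test $e$, and by $C+\pi|I|$ for the starting vertex, gives $O(L^{12\eta-1})$.

*Failure of (P2).* For pins the mean number of failures is $O(L^{6\eta}\pi|F|)=O(L^{12\eta-1})$. For a long link to fail at both ends, one of three things must happen.

1. One of its own side vertices lies in one of the two sets $F$. This has probability $O(|F|/N)$.
2. Two different preceding tests meet the two sets. This has probability $O((\pi|F|)^2)$.
3. One preceding link meets both sets. If it does so through its tail and head, (R2) leaves $O(|F|gL^\eta)$ choices, so the probability is $O(L^{8\eta-2})$. If it uses a side vertex, the probability is $O(\pi|F|^2/N)$.

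Multiplying by $\tau\pi$ gives $O(L^{13\eta-1})$.

Hence every test in the block has a private end, except with probability $O(L^{13\eta-1})$. In a non-flat block, (R3) shows in addition that all ends have depth less than $g$, except with probability $O(L^{\eta-1})$.

**Step 3: a private end gives independence.** Let $W$ be the span of the vectors of the tests preceding $e$, and let $v$ be a private end.

If $v$ has depth less than $g$, then $v^*$ is a root. By (P2) and (P3), the coordinate of this root is 1 in $x_e$ and vanishes on $W$. So $x_e\notin W$.

It remains to treat ends of depth at least $g$ in flat blocks. Let $s$ be the last grid point before $v^*$, and let $s'$ correspond to $s$ as in Proposition 3(b). Then $q-s'\le C\kappa\tau$. Except with probability $O(L^{-1/4})$, there are at most $L^{1/2}$ pins up to $2\tau$, and the events in (R3) hold. Applying (6) at the first grid point after $q$ gives

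$$\dim W\le\frac1N\sum_{t<s'}Q_t+CL^{1-7a/8}.$$

The first term is at most $2L^{1+a/8}$. By (2) and (13), it is also at most $J_{s'}-\delta L/8$. Put $\ell=\lceil\log^2L\rceil$. Proposition 3(b) at scale $s$ now gives the following property.

> $(*)$ Every subspace of dimension at most $\dim W+\ell$ misses at least $\tau L^{-\eta}/4$ of the vectors $x_1,\dots,x_s$.

Fix the tails and heads of all surplus links. Fix also a candidate $(e,v)$ satisfying (P1), where $e$ is a long link or a possible pin $(f,v)$ with $f\in\mathcal C$. Call a link of $P(v)$ *free* if its side set is empty or is a single vertex $u\le s$. Reveal which links are free, and reveal all other side sets. By (4), at least $g/2$ links are free, except with probability $e^{-cg}$.

The revealed data determine the tests, by (P1). They also determine whether $v$ is private: a jump through a free link starts in $F(v)$ and lands below $v^*$, from where it cannot return. If $v$ is private, they determine $W$ and $x_1,\dots,x_s$, hence whether $(*)$ holds. In that case

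$$x_e=z+\sum_{f\text{ free}}x_{S_f},$$

with $z$ also determined. The free side sets remain independent. For each $u\le s$, the set $S_f$ equals $\{u\}$ with the same probability $\phi_f$, where $1/(2N)\le\phi_f\le1/(2s)$.

Let $\chi$ be a uniform linear form vanishing on $W$, and let $w(\chi)=\#\{u\le s:\chi(x_u)=1\}$. Conditionally on the revealed data,

$$\mathbb P(x_e\in W)=\mathbb E(-1)^{\chi(x_e)}\le\mathbb E_\chi\prod_{f\text{ free}}\big(1-2\phi_fw(\chi)\big)\le\mathbb E_\chi\,e^{-gw(\chi)/2N}.$$

Under $(*)$ we can greedily choose $\lfloor\tau L^{-\eta}/4\ell\rfloor$ disjoint sets of $\ell$ vertices $u\le s$, each having vectors that are independent modulo $W$. The form $\chi$ vanishes on any one of these sets with probability $2^{-\ell}$. It is therefore nonzero on at least half of them, except with probability $2^{1-\ell}$. Hence

$$\mathbb P(x_e\in W)\le2^{1-\ell}+e^{-cL^\eta/\ell}.$$

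This bound and $e^{-cg}$ decay faster than every power of $L$, while the block contains on average $O(L^{1+\eta})$ tests. The total failure probability in Steps 1–3 is thus $O(L^{-\eta})$ per block. Its sum is less than $1/4$ for large $T_0$. ∎

### D. End of the proof

Lemmas 7 and 8 give $\mathbb E\,2^{-N'}\ge c_\epsilon N^{-\epsilon}(t_*/N^{2/3})^{-1/4}$. With probability bounded below, no 2-link is repeated. By (F4), monotonicity and (F1) with $\lambda=1$, it follows that $\mathbb E\,2^{-N_l}\ge cN^{-1/12}$. Since $N_l$ and $N'$ are both increasing, (F4) gives

$$P_{SAT}\ge\mathbb E\,2^{-N_l}\;\mathbb E\,2^{-N'}\ge c_\epsilon N^{-1/12-\epsilon}(t_*/N^{2/3})^{-1/4}.$$

This completes the proof of Theorem 1. ∎

## VII. Conclusions and perspectives

On the continuous transition line, a satisfiable instance has to pass two obstacles. Its ordinary loops must be unfrustrated, which costs $N^{-1/12}$ for every $p\le1/4$. Its integrated exploration walk must also stay essentially negative from time $N^{2/3}$ until the drift takes over at $t_*$. For fixed $p<1/4$ these two times are of the same order, and the exponent is unaffected. At the tricritical point they separate, and the hyper-loops that are irrelevant inside the mixed phase contribute a power of $N$.

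Theorem 1 determines exponents only. It would be interesting to know whether $N^{7/60}P_{SAT}$ converges at the tricritical point. The multicritical exponents increase to $1/6$ as $K\to\infty$. This suggests $P_{SAT}=N^{-1/6+o(1)}$ for the full ideal soliton mixture, a case that our proof for fixed $K$ does not cover.
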